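# The Critical Learning Rate and Worst-Case Learning Time of CMARL-CD in Two-Action Games With Dominant Actions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** CMARL-CD is a cooperative multi-agent reinforcement learning algorithm in which each agent reinforces its action whenever the common reward is at least the best seen so far. Its existing guarantee is local stability. We determine how far this can be extended on games that need no coordination: there are $n$ agents with two actions each, rewards are deterministic and distinct, and every agent has a strictly dominant action. We consider the repeated-game version of the algorithm, with equal initial values, constant learning rate $\delta$ and constant temperature $T$. There is a sharp threshold at $2\delta/T=(\log_2 n)/n$. Below it, the algorithm converges to the optimum with high probability in every such game. Above it, there is an additive game in which, with high probability, the optimum is never played. At the best learning rate, the worst-case number of plays is $\exp(\Theta(n/(\ln n)^{2/3}))$, although $O(n\ln n)$ expected plays suffice for other independent learners with the same feedback.

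**INDEX TERMS** Multi-agent reinforcement learning, independent learner, coordination degree, lower bound, monotone function.

## I. INTRODUCTION

Independent learners are attractive in cooperative tasks because they keep no table indexed by joint actions. Cui and Zhang [1] proposed such a learner, CMARL-CD. They showed that optimal joint actions with no common components are asymptotically stable in its small-step differential equation. Their experiments on repeated games, with up to seven agents, succeeded in almost every run. They attributed the exception to the maximal reward never having been observed.

Local stability says neither whether the optimum will be observed nor how long that takes. We answer both questions for two-action games with distinct deterministic rewards in which every agent has a strictly dominant action. The optimum of such a game is unique, so it shares components with no other optimum. Put $\beta=2\delta/T$, $\beta_c=(\log_2 n)/n$ and $x=\max(1,\beta n)$, and fix a small $\varepsilon>0$. The following statements hold with probability tending to one as $n\to\infty$.

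1. If $\beta\le(1-\varepsilon)\beta_c$, the algorithm converges to the optimum in every such game. It first plays the optimum within $\exp(O(nx^{-2/3}))$ plays (Theorem 1).
2. Throughout that range, an explicit game requires $\exp(\Omega(nx^{-2/3}))$ plays (Theorem 2).
3. If $\beta\ge(1+\varepsilon)\beta_c$, the optimum of the additive game with weights $2^{n-i}$ is never played (Theorem 3).

Thus a global version of the result of [1] holds on this class, but no tuning makes it efficient. The best learning rate improves the exponent of exhaustive search by a factor of order $(\ln n)^{2/3}$ and no more.

All results concern Algorithm 1 of [1] with equal initial values and constant parameters. They do not cover the clipped variant used there for stochastic games. They are asymptotic and do not conflict with the small experiments of [1].

Section II discusses earlier work, and Section III sets up the process. Sections IV and V treat learning rates below and above the threshold. Section VI concludes.

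## II. RELATED WORK

Two lines of work are relevant. The first concerns learning in cooperative games. FMRQ [2] and LA-OCA [3] are predecessors of CMARL-CD that also respond to the maximal reward. We know of no earlier bound on the learning time of CMARL-CD as a function of $n$. Anagnostides et al. [4] prove exponential lower bounds for follow-the-regularized-leader and doubly exponential ones for fictitious play. Their learners see expected payoffs, and their games force a long sequence of changing best responses. In our games, best responses never change.

The second line is the runtime analysis of search heuristics, where our reward functions are called strictly monotone. The closest algorithm is the 1-ANT [5], which also updates a product distribution only after a sample at least as good as the record. Doerr et al. [6] showed that on LeadingOnes and BinVal it is superpolynomially slow for weak updates and efficient for strong ones. Unlike CMARL-CD, it keeps its probabilities away from 0 and 1. Sudholt and Witt [7] study how strong updates amplify sampling noise, which is also the effect behind Theorem 3. Those results concern individual benchmark functions, whereas we obtain matching bounds over the whole tie-free monotone class.

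The (1+1) evolutionary algorithm with mutation rate $c/n$, for constant $c<1$, solves every strictly monotone function in $O(n\ln n)$ expected steps [8]. Independent agents can run it with exactly the feedback of CMARL-CD. Our lower bounds therefore come from the update rule and not from a lack of information.

We borrow several ideas. Hard monotone functions whose important coordinates change along the run appear in [8], [9]. Our gadgets are variants of the tribes function [10]. Lemma 1(b) is a standard entropy form of edge isoperimetry, and Lemma 3 uses Rubin's embedding [11].

## III. PRELIMINARIES OF REPEATED GAMES

### A. THE GAMES AND THE ALGORITHM

A joint action is $u\in\{0,1\}^n$. Action 0 is *correct*, action 1 is an *error*, and $|u|$ is the number of errors. The agents do not know these labels. Let $\mathcal D_n$ be the class of injective common rewards $r:\{0,1\}^n\to\mathbb R$ that increase whenever an error is corrected. The optimum is $\mathbf 0$.

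In CMARL-CD, each agent samples from the softmax, at temperature $T$, of its two coordination degrees. A play causes an *update* if its reward is at least every earlier reward. Each agent then adds $\delta$ to the degree of its chosen action and subtracts $\delta$ from the other.

Let $\theta_i$ be the degree of action 0 minus that of action 1, divided by $T$. Initially $\theta=0$, and an update by $u$ adds $\beta(1-2u_i)$ to $\theta_i$. Agent $i$ errs with probability $q_i=1/(1+e^{\theta_i})$. Put $\mu_i=1-2q_i=\tanh(\theta_i/2)$, and let $p$ be the resulting product law.

We let the algorithm run forever. Let $\tau_1$ be the index of the first play of $\mathbf 0$. Let $\tau_2$ be the first play after which every $q_i<0.001$, so that the stopping test of [1] is met at the optimum.

"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the stated games and learning rates. An estimate that assumes a property of the state is applied to the process stopped when that property first fails.

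### B. THE SEQUENCE OF UPDATES

We index time by updates. Let $z(k)$ be the joint action of update $k$, with $z(0)=\mathbf 1$. Define
$$U_k=\{u:r(u)\ge r(z(k))\},\qquad \pi_k=p_k(\cdot\mid U_k),\qquad L_k=-\ln p_k(U_k).$$
The set $U_k$ is a down-set, meaning that it is closed under correcting errors. Given the past, $z(k+1)$ has law $\pi_k$ and takes $e^{L_k}$ plays on average to appear. We omit $k$ when it is clear.

Write $\xi=\mathbf 1-2z(k+1)$. The *bias* of agent $i$ is $b_i=\mathbb E_\pi(1-2u_i)-\mu_i$.

**Lemma 1:** Let $U$ be a nonempty down-set and $\pi=p(\cdot\mid U)$.

(a) Given the actions of any other agents, agent $i$ errs under $\pi$ with probability at most $q_i$. In particular, $p$ stochastically dominates $\pi$. Moreover $b_i=2q_i\pi(\partial_i)\ge0$, where $\partial_i=\{u\in U:u_i=0,\ u+e_i\notin U\}$.

(b) If every $q_i\le2/3$ and $A,B$ partition the agents, then
$$\mathrm{KL}(\pi_B\|p_B)\le\sum_{i\in B}b_i,\qquad \mathbb E_\pi[-\ln p(U\mid u_B)]\le\sum_{i\in A}b_i .$$

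*Proof:* Correcting agent $i$ maps $U\cap\{u_i=1\}$ bijectively onto $(U\cap\{u_i=0\})\setminus\partial_i$ and multiplies masses by $(1-q_i)/q_i$. This gives (a).

For (b), expand $\mathrm{KL}(\pi\|p)$ by the chain rule, listing $B$ first. The two left-hand sides are the sums of the terms of $B$ and of $A$. Term $i$ is an average of $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(q_i))$, where $y\le q_i$ has mean $q_i-b_i/2$. By convexity, this divergence is at most $(1-y/q_i)\ln\frac1{1-q_i}\le2(q_i-y)$. ∎

**Lemma 2:** Let $\nu_k=\sqrt\beta\,e^{\beta k/2}\ln n$. In any game of $\mathcal D_n$, w.h.p., for all $i$ and all $k\le n$,
$$-\nu_k\le\theta_i(k)\le\nu_k+\beta\sum_{l<k}e^{\beta(k-l)/2}b_i(l).$$

*Proof:* Write $\theta_i(l+1)=\theta_i(l)+\beta(\mu_i(l)+b_i(l)+m_i(l))$. The $m_i(l)$ are martingale differences with conditional range of length 2. Since $\beta^2\sum_{l<k}(1+\beta/2)^{2l}\le\beta e^{\beta k}$, the Azuma–Hoeffding inequality and a union bound give, w.h.p.,
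$$\Big|\beta\sum_{l=j}^{k-1}(1+\beta/2)^{k-1-l}m_i(l)\Big|\le\nu_k\quad\text{for all } i \text{ and } j<k\le n .$$
Let $j\le k$ be the last time at which $\theta_i=0$. The sign of $\theta_i$ does not change after $j$. Unroll the recursion from $j$. Use $\mu_i\le\theta_i/2$ if the sign is positive, and $\mu_i\ge\theta_i/2$ together with $b_i\ge0$ if it is negative. ∎

## IV. ANALYSIS BELOW THE CRITICAL LEARNING RATE

### A. GLOBAL CONVERGENCE

**Theorem 1:** Fix $\varepsilon\in(0,1/3]$. Let $0<\beta\le(1-\varepsilon)\beta_c$ and $x=\max(1,\beta n)$. In every game of $\mathcal D_n$, w.h.p. the joint strategy converges to $\mathbf 0$, and
$$\tau_1\le\exp(47nx^{-2/3}),\qquad \tau_2\le(1+1/\beta)\exp(47nx^{-2/3}).$$

*Proof:* Let $K=\lfloor(1+\varepsilon/2)n\ln2\rfloor$ and $\rho=n^{-\varepsilon/5}$. Since $\beta K\le(1-\varepsilon/2)\ln n$, Lemma 2 gives $\theta_i(k)\ge-\rho$ for all $i$ and $k\le K$, w.h.p. We assume this below. Expectations of one step are conditional on the past.

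List $U_k$ by decreasing reward. Let the $\pi$-masses be $w_1,w_2,\dots$, with partial sums $F_j$. Then $s=\pi_k(U_{k+1})$ equals $F_j$ with probability $w_j$. Hence $\mathbb P(s\le y)\le y$ and $\mathbb E\ln(1/s)\le1$.

*(i) The optimum is played within $K$ updates.* Put $\Phi_k=\sum_{u\in U_k}e^{-\theta(k)\cdot u}$, so that $\Phi_0=2^n$ and $\Phi_k\ge1$. Hölder's inequality with exponent $P=\sqrt n$ gives
$$\frac{\Phi_{k+1}}{\Phi_k}=\mathbb E_{u\sim\pi}\big[1_{U_{k+1}}(u)e^{-\beta\xi\cdot u}\big]\le s^{1-1/P}\,\Gamma^{1/P},\qquad \Gamma=\mathbb E_{u\sim\pi}e^{-P\beta\xi\cdot u}.$$
The quantity $\Gamma$ is increasing in $z(k+1)$. By Lemma 1(a) and Hoeffding's lemma, $\mathbb E\Gamma\le\exp(n(P\beta\rho+P^2\beta^2))=e^{o(P)}$. A second use of Hölder's inequality shows that, for $\alpha\in(0,1]$ and any event $I$,
$$\mathbb E[1_I(\Phi_{k+1}/\Phi_k)^\alpha]\le\mathbb E[1_Is^\alpha]+o(1).\tag{1}$$

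While $\Phi_k\ge e^{2\rho n}$, every $w_j\le e^{-\rho n}$. Then $\mathbb Es^\alpha\le\frac1{1+\alpha}+\max_jw_j=\frac1{1+\alpha}+o(1)$. Choose a constant $\alpha$ with $(1+\varepsilon/4)\ln(1+\alpha)>\alpha$. By (1) and Markov's inequality, w.h.p. $\Phi$ falls below $e^{2\rho n}$ within $\lceil(1+\varepsilon/4)n\ln2\rceil$ updates.

Correcting one error multiplies a mass by at least $e^{-\rho}$, so $w_j\le2/3$ for $j\ge2$. For $I=\{z(k+1)\ne\mathbf0\}$ we get
$$\mathbb E[1_Is]\le\tfrac12+\tfrac12\sum_{j\ge2}w_j^2\le\tfrac56 .$$
By (1) with $\alpha=1$, the probability of avoiding $\mathbf0$ for a further $\lceil30\rho n\rceil$ updates is at most $e^{2\rho n}0.9^{30\rho n}=o(1)$. This proves (i).

*(ii) W.h.p. $L_k\le46nx^{-2/3}$ for all $k\le K$.* If $x=1$, use $L_k\le-\ln p_k(\mathbf0)\le n$. Otherwise put $\eta=x^{-1/3}$, $A=\{i:\theta_i\le\eta\}$ and $B=A^c$. We show that a large $L$ either decreases or pushes agents out of $A$.

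Let $\pi'=p_k(\cdot\mid U_{k+1})$, and let $b'\in[0,2]^n$ be its bias vector relative to $p_k$. The update raises $\ln p_i(u_i)$ by at least $\frac\beta2\xi_i(1-2u_i-\mu_i)-\beta^2/8$. Jensen's inequality under $\pi'$ gives
$$L_{k+1}\le L_k+\ln(1/s)-\tfrac\beta2\,\xi\cdot b'+n\beta^2/8.\tag{2}$$

Let $u^j$ be the $j$-th element of $U_k$, and put $M_j=\sum_{l\le j}w_l(\mathbf1-2u^l-\mu)$. When $z(k+1)=u^j$, we have $b'=M_j/F_j$. Therefore
$$\mathbb E[(\xi-\mu)\cdot b']=\sum_j\frac{(M_j-M_{j-1})\cdot M_j}{F_j}\ge\sum_j\frac{\|M_j\|^2-\|M_{j-1}\|^2}{2F_j}\ge0,$$
by summation by parts. Also $\mu\cdot b'\ge\frac\eta3\sum_Bb_i'-\rho n$.

Put $G(u)=-\ln p(U_k\mid u_B)\ge0$, so that $\ln(\pi_B/p_B)=L_k-G$. Since $\pi'\le\pi/s$, the two parts of Lemma 1(b) give
$$\sum_Bb_i'\ \ge\ \mathrm{KL}(\pi'_B\|p_B)\ \ge\ L_k-\mathbb E_{\pi'}G\ \ge\ L_k-\frac1s\sum_Ab_i .$$
The left side is nonnegative, and $s\ge1/2$ with probability at least $1/2$. Thus $\mathbb E\sum_Bb'_i\ge L_k/2-\sum_Ab_i$, and (2) yields
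$$\mathbb E[L_{k+1}-L_k]\le1+o(1)-\frac{\beta\eta}{12}L_k+\frac{\beta\eta}6\sum_Ab_i.\tag{3}$$

Let $Y=\sum_i\big((2\eta-\theta_i)^+\big)^2$, which is at most $9n\eta^2$. Term $i$ has drift at most $-2\beta(2\eta-\theta_i)^+(\mu_i+b_i)+\beta^2$. So $Y$ has drift at most $-2\beta\eta\sum_Ab_i+o(1)$. Since $\beta n\eta^3=1$, inequality (3) shows that $V=L+Y$ has drift at most $-1$ whenever $V\ge45n\eta^2$.

W.h.p. $s\ge n^{-3}$ at all $K$ updates. Truncating $\ln(1/s)$ at $3\ln n$ makes the increments of $V$ of size $O(\ln n)$ and does not increase their means. We have $V_0=4n\eta^2$. To exceed $46n\eta^2$, the process must rise by $n^{1-o(1)}$ during at most $n$ updates with negative drift. Azuma's inequality and a union bound over intervals exclude this, which proves (ii).

Parts (i) and (ii) and Markov's inequality give the bound on $\tau_1$. From then on $U=\{\mathbf0\}$, so every $\theta_i$ increases to infinity and $L$ decreases. Another $\lceil8/\beta\rceil$ updates make every $q_i<0.001$, which gives the bound on $\tau_2$. ∎

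### B. A MATCHING LOWER BOUND

The hard game is a relay between blocks of agents. Each block raises $L$ by order $1/\beta$ and is replaced before its agents have learned much. The biases are of order $1/R$, which allows of order $R$ blocks, each with of order $R^2/\beta$ agents. The constraint $R^3/\beta\lesssim n$ produces the exponent $2/3$.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. For all large $n$ and every $1\le x\le2\ln n$, there is a game in $\mathcal D_n$ in which, for every $0<\beta\le x/n$, w.h.p.
$$\min(\tau_1,\tau_2)\ge\exp(cnx^{-2/3}).$$

*Proof:* By decreasing $c$, we may assume that $x$ exceeds a large absolute constant. Set
$$R=\lfloor x^{1/3}\rfloor,\quad W=\lceil2\log_2R\rceil,\quad N=\lfloor R/8000\rfloor\ge2,\quad \Delta=W\lfloor n/(2xW)\rfloor,\quad \rho=n^{-1/3}.$$
Note that $\beta\Delta\le1/2$.

*(i) The game.* A *gadget* consists of $R$ disjoint ordered chains of $W$ agents. Its *height* is the largest number of leading correct agents in any of its chains. It is *full* if its height is $W$.

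A *block* is a sequence of $N\Delta/W$ disjoint gadgets. Its *score* is $W$ times the number of leading full gadgets, plus the height of the first gadget that is not full, if there is one.

Take $N$ disjoint blocks, with scores $g_1,\dots,g_N\in[0,N\Delta]$. They use $N^2R\Delta\le n/2$ agents, and the other agents are *spare*. The *stage* of $u$ is
$$j(u)=\max\{j:g_j(u)\ge(j-1)\Delta\}.$$
The reward ranks joint actions lexicographically by $(j(u),\,g_{j(u)}(u),\,-|u|)$, with remaining ties broken arbitrarily. Correcting an error strictly increases this triple, so the game is in $\mathcal D_n$.

Suppose that the record $z$ has stage $j<N$ and score $g=g_j(z)$. Put $E=\{u:j(u)>j\}$ and $H_a=\{u:g_j(u)\ge a\}$. Then
$$E\cup H_{g+1}\subseteq U\subseteq E\cup H_g.\tag{4}$$
Call the state *regular* if:

- $\theta_i\ge-\rho$ for all agents;
- $\theta_i\le800/R$ in block $j$;
- $\theta_i\le\rho$ for spare agents and in later blocks.

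Parts (ii) and (iii) assume regularity.

*(ii) Stages are short.* Suppose that $g<(j+1)\Delta$. Given $H_g$, some chain of the relevant gadget has the required number of leading correct agents. In the first such chain, the next agent is correct with probability at least $1/3$. Hence
$$p(H_{g+1})\ge p(H_g)/3.\tag{5}$$
By (4), the update raises the score or the stage with probability at least $1/3$.

Now suppose that $g\ge(j+1)\Delta$. Let $\psi(y)=1-(1-y)^R$ and $\varphi=\psi(2^{-W})\le R2^{-W}\le2^{-W/2}$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. So a gadget whose agents have $|\theta_i|\le a$ is full with probability between $\varphi e^{-Wa}$ and $\varphi e^{Wa}$. Since $E\supseteq\{g_{j+1}\ge j\Delta\}$,
$$\frac{p(H_g)}{p(E)}\le\frac{(\varphi e^{800W/R})^{(j+1)\Delta/W}}{(\varphi e^{-W\rho})^{j\Delta/W}}\le2^{-\Delta/2}e^{N\Delta(800/R+\rho)}\le e^{-\Delta/5}.$$
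Thus $\pi(E)\ge1-e^{-\Delta/5}$.

A stage starts with $g\ge(j-1)\Delta$. By a Chernoff bound, w.h.p. every stage $j<N$ lasts at most $8\Delta$ updates.

*(iii) Biases are small.* We claim that
$$b_i\le4\pi(E)+O(n^{-1/2})+\frac{24}R\,1\{i\text{ is in block }j\}.\tag{6}$$
If $g\ge(j+1)\Delta$, this follows from $\pi(E)\ge1/2$. Otherwise, Lemma 1(a), (4) and (5) give
$$b_i\le2\pi(E)+6\,p(\partial_i\setminus E)/p(H_g).$$
For $u\in\partial_i\setminus E$, at least one of the following holds.

- *For $a=g$ or $a=g+1$, we have $u\in H_a$ and $u+e_i\notin H_a$.* Then $i$ is in block $j$, and its chain is the only one in its gadget that reaches the height $h\ge1$ required by $H_a$. Each chain reaches $h$ independently, with probability between $2^{-h}e^{-W\rho}$ and $2^{-h}e^{800W/R}$. For large $R$, the corresponding odds differ by a factor of at most 2. The probability that a given chain is the only one to reach $h$ is proportional to its odds. So for each $a$ this case has mass at most $(2/R)p(H_g)$.
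- *Both $u$ and $u+e_i$ have stage $j$ and score $g$.* Then $|u|\in\{|z|-1,|z|\}$. The spare agents are independent of $H_g$, and their error count is a sum of at least $n/2$ independent, nearly fair bits. So this case has mass $O(n^{-1/2})p(H_g)$.

This proves (6).

*(iv) Regularity persists.* The sum of $\pi_k(E)$ over all updates before stage $N$ has mean at most $N$, because it is the compensator of the number of stage changes. So w.h.p. it is at most $\sqrt n$.

By (ii), up to the first irregular state or the start of stage $N$, we have $k\le8N\Delta\le n$ and $e^{\beta k}\le e^{4N}=n^{o(1)}$. Insert (6) into Lemma 2. The term $\nu_k$ and the first two terms of (6) contribute $n^{-1/2+o(1)}$. The last term affects a block only during its own stage. During that stage it contributes at most
$$8\beta\Delta\,e^{4\beta\Delta}\cdot24/R<710/R.$$
Hence w.h.p. no irregular state occurs before stage $N$.

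In a regular state, block $N$ has $|\theta_i|\le\rho$, so $\tau_2$ has not yet occurred. A single play has stage $N$ with probability at most
$$(\varphi e^{W\rho})^{(N-1)\Delta/W}\le e^{-(N-1)\Delta/3}.$$
So w.h.p. none of the first $e^{(N-1)\Delta/4}$ plays has stage $N$. The optimum has stage $N$, and $(N-1)\Delta=\Omega(nx^{-2/3})$. ∎

## V. ANALYSIS ABOVE THE CRITICAL LEARNING RATE

### A. FREE LEARNERS

A *free learner* is a single agent that updates after every play. Denote its state by $\tilde\theta(k)$, and put $\lambda=-\ln(1-e^{-\beta})$. We use the fact that a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [12, Lemma 5.5].

**Lemma 3:** For $t>0$, $\ \mathbb P(|\tilde\theta(k)|<t)\le3e^{(\lambda+t-\beta k)/2}$.

*Proof:* An action that has been played $j$ times has weight $e^{\beta j}$. Give each action an independent clock whose successive exponential holding times have rates $e^{\beta j}$, $j\ge0$. The order of the rings has the law of the sequence of plays [11].

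The explosion times $S,S'$ of the clocks have log-concave densities with variance $1/(1-e^{-2\beta})$. Suppose that both actions are played at least $m$ times and $S'<S$. Then $S'$ lies between the $m$-th ring of the first clock and $S$. This interval is independent of $S'$ and has mean length $e^{\lambda-\beta m}$.

So both actions are played at least $m$ times with probability at most $2\sqrt{1-e^{-2\beta}}\,e^{\lambda-\beta m}\le3e^{\lambda/2-\beta m}$. Take $m=\lceil(k-t/\beta)/2\rceil$; the bound is trivial if $m\le0$. ∎

### B. PERMANENT FAILURE IN AN ADDITIVE GAME

In the next game, the least significant agents receive no signal for about $n\ln2$ updates. A free learner commits to a random action after about $\lambda/\beta$ updates. These two times agree to first order at $\beta=\beta_c$.

**Theorem 3:** Fix $\varepsilon\in(0,1/3]$ and let $r(u)=-\sum_i2^{n-i}u_i$. For every $\beta\ge(1+\varepsilon)\beta_c$, w.h.p. $\tau_1=\tau_2=\infty$.

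*Proof:* Here $U_k$ consists of the $u$ that are lexicographically at most $z(k)$. For $k\ge1$, call agent $i$ *constrained* at update $k+1$ if $z(k+1)$ agrees with $z(k)$ on agents $1,\dots,i-1$. The constrained agents form an initial segment. Given the actions of the earlier agents, an unconstrained agent errs with probability exactly $q_i$. Nobody is constrained at update 1.

Generate each $z(k)$ coordinate by coordinate from independent uniform variables. Use the same variables to drive $n$ independent free learners, with actions $f_i(k)$. By Lemma 1(a) and induction, $z_i(k)\le f_i(k)$. An agent that has never been constrained coincides with its free copy.

Put $\kappa=\varepsilon/8$, and call the last $M=\lfloor\kappa n\rfloor$ agents the *tail*. Fix an integer $\ell\ge2$, and then a constant $t$ that is large in terms of $\ell$ and $\varepsilon$. Let $k_1$ be the first $k$ with $\mathbb P(|\tilde\theta(k)|<t)\le\ell^{-2}$. Lemma 3 gives $\beta k_1\le\lambda+\beta+O(1)$, and we have $\lambda\le\ln n$.

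Let $k_0=\lfloor(\lambda-10\ln\ln n)/\beta\rfloor$ if $\beta\le n^{-1/2}$, and $k_0=0$ otherwise. Then
$$k_0\le\frac{n\ln2}{1+\varepsilon},\qquad (k_1-k_0)^+=o(n).$$

*(i) W.h.p. no agent beyond $(1-2\kappa)n$ is constrained by update $k_0$.* Assume $k_0>0$. Let $J$ be the position of the first error of the record; it never decreases. Call the state *regular* if $J\le(1-3\kappa)n$ and $|\theta_i|\le\ln^{-3}n$ for all $i\ge J$.

Every $u\in U$ starts with $J-1$ zeros, and $U$ contains every $u$ that starts with $J$ zeros. So in a regular state $J$ increases with probability at least $1/3$. Agent $i\ge J$ is constrained with probability at most $3(0.6)^{i-J}$, whence $b_i\le6(0.6)^{i-J}$.

Put $d=\lceil\ln^2n\rceil$. While the state is regular, w.h.p. $J$ never stays fixed for more than $d$ updates, and nobody beyond $J+d$ is constrained. The biases of an agent $i\ge J$ then sum to at most $15d$ over the past. Since $\sqrt\beta\,e^{\beta k_0/2}\le2\ln^{-5}n$, Lemma 2 gives $|\theta_i|=o(\ln^{-3}n)$ for $i\ge J$.

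It remains to bound $J$. Condition $p$ on the first $J-1$ coordinates being zero. The law of the next $d$ coordinates is within a factor $1+o(1)$ of uniform. So an initial lexicographic segment of relative size $w\ge n^{-4}$ in this subcube has probability $(1+o(1))w$. The segment $U_k$ has relative size at least $1/2$. It follows that
$$\mathbb P(|U_{k+1}|\le y|U_k|)\le(1+o(1))y\qquad\text{for } y\ge n^{-3}.$$
Thus w.h.p. every decrement of $\ln|U_k|$ is below $3\ln n$, and the truncated decrements have conditional means at most $1+o(1)$. Azuma's inequality gives $\ln|U_k|\ge n\ln2-k_0-o(n)$ for $k\le k_0$. Since $|U_k|\le2^{n-J+1}$, we obtain $J\le(1-4\kappa)n+o(n)$. So regularity persists until $k_0$, and (i) follows.

*(ii) W.h.p. no tail agent is constrained by update $k_1$.* Suppose that (i) holds and a tail agent is constrained by then. Each $j$ with $(1-2\kappa)n<j\le n-M+1$ is first constrained at some update $k(j)\in(k_0,k_1]$, and $k(j)\ge2$ is nondecreasing in $j$.

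For all but $o(n)$ of these $j$ we have $k(j+1)=k(j)$. Such an agent repeats its previous action at update $k(j)$, and that action was the action of its free copy. Since $z_j\le f_j$, this forces
$$\big(f_j(k(j)-1),\,f_j(k(j))\big)\ne(1,0).$$

For $2\le k\le k_1$, symmetry and the definition of $k_1$ show that a free learner plays $(1,0)$ at times $k-1,k$ with probability at least $a=\ell^{-2}/(2+2e^t)$. The free learners are independent, and there are $e^{o(n)}$ nondecreasing maps $j\mapsto k(j)$. The event therefore has probability at most $e^{o(n)}(1-a)^{\kappa n-o(n)}=o(1)$. This proves (ii).

Consequently, except with probability $\ell^{-1}+2^{-\ell}+\ell e^{-t}+o(1)$, the following hold at time $k_1$.

- The set $B$ of tail agents $i\le n-\ell$ with $\theta_i\le-t$ has at least $M/3$ members.
- Some agent $i^*>n-\ell$ has $\theta_{i^*}\le-t$ and $z_{i^*}=1$, and all later agents have $\theta_i\ge t$.

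The term $\ell e^{-t}$ covers a free learner that reaches $\tilde\theta\le-t$ with a correct last action. We assume both properties from now on, and put $k_2=k_1+\lfloor\lambda/\beta\rfloor$.

*(iii) W.h.p. $z(k)$ has at least $M/4$ errors in $B$ for $k_1<k\le k_2$.* This is vacuous unless $\beta\le\ln2$. Let $\Lambda_k$ be minus the logarithm of the $p_k$-probability that the tail of $u$ is lexicographically at most the tail of $z(k)$.

Given the other coordinates, the tail of $z(k+1)$ is drawn from $p_k$, either unconditionally or conditioned on this event. Its density with respect to $p_k$ is therefore at most $e^{\Lambda_k}$. Replacing the record increases $\Lambda$ by at most a variable dominated by a unit exponential.

The change of $\theta$ then adds at most $\beta\le1$. Indeed, the event is a disjoint union of cylinders, each of which disagrees with the new record in at most one specified coordinate.

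The same argument for the free copies gives $\Lambda_{k_1}\le\ln n$ w.h.p. A unit exponential $X$ has $\mathbb Ee^{X/2}=2<e$. So the maximal inequality for nonnegative supermartingales gives, w.h.p.,
$$\Lambda_k\le3(k-k_1)+3\ln n\qquad\text{for all }k\ge k_1 .$$

Put $h_k=(t+\beta(k-k_1))/2\ge2$. Declare $i\in B$ *lost* from the first time at which $\theta_i(k)>-h_k$. Let $d_k$ count the agents of $B$ that are not lost at time $k$ and are correct in $z(k+1)$.

Under $p_k$, this count satisfies $\mathbb Ee^{h_kd_k/2}\le\exp(ne^{-h_k/2})$. By the density bound and Markov's inequality, w.h.p. for all $k_1\le k<k_2$,
$$d_k\le\frac2{h_k}\big(\Lambda_k+ne^{-h_k/2}+3\ln n\big)\le\frac{12}\beta+6\ln n+ne^{-h_k/2}.$$

An agent that becomes lost at time $k$ has been correct more than $h_k/(2\beta)$ times since $k_1$. As $h$ is increasing, the number of agents lost by time $k_2$ is at most
$$\sum_{k=k_1}^{k_2-1}\frac{2\beta d_k}{h_k}\le\Big(\frac{12}\beta+6\ln n\Big)O(\ln\ln n)+5ne^{-t/4}=o(n)+5ne^{-t/4}.$$
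Each record in the range therefore has at least $M/3-o(n)-6ne^{-t/4}$ errors in $B$. For large $t$, this is at least $M/4$.

*(iv) Agent $i^*$ never recovers.* Put $\gamma_k=t-1+\beta(k-k_1)$. Stop at the first $k\ge k_1$ at which one of the following fails:

(a) $\theta_{i^*}\le-\gamma_k$, and $\theta_i\ge\gamma_k$ for all $i>i^*$;

(b) if $k_1<k\le k_2$, the record has at least $M/4$ errors in $B$;

(c) if $k\ge k_2$, then $z_{i^*}=1$.

Consider a time $k$ before the stop. Suppose first that $z_{i^*}=1$. The later agents are all correct with $p$-probability at least $1/2$. So even if $i^*$ is constrained, it is correct at the next update with probability at most $2e^{-\gamma_k}$.

Suppose instead that $z_{i^*}=0$. Then $k_1<k<k_2$, and in particular $\beta\le\ln2$. A constrained $i^*$ must be correct. On the other hand, $U$ contains every extension of a prefix obtained by correcting one error of $z_1,\dots,z_{i^*-1}$. Using (b) and the trivial bound $\theta_j\ge-\beta k$,
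$$\pi(i^*\text{ is constrained})\le\frac{e^{\theta_{i^*}}}{\sum_{j<i^*,\,z_j=1}e^{\theta_j}}\le\frac4Me^{\beta k_1}=O\Big(\frac1{\beta n}\Big)\le\frac12 .$$
In this case $i^*$ is correct at the next update with probability at most $e^{-\gamma_k}+1/2$.

Let $y_k$ be the probability that the process has not stopped before $k$ and $z_{i^*}(k)=0$. The two cases give $y_{k_1}=0$ and $y_{k+1}\le2e^{-\gamma_k}+y_k/2$. Hence
$$\max_ky_k\le4e^{1-t},\qquad\sum_ky_k\le4e^{1-t+\lambda}.$$

For $i^*$ to violate (a), it must be correct at least $\max(1,1/(2\beta))$ times. Since $\min(1,2\beta)e^\lambda\le3$, Markov's inequality bounds this probability by $12e^{1-t}$. The same argument, with Lemma 1(a), bounds the probability that a later agent violates (a) by $3\ell e^{1-t}$.

Condition (b) is covered by (iii). Condition (c) causes the stop with probability at most
$$y_{k_2}+\sum_{k\ge k_2}2e^{-\gamma_k}\le4e^{1-t}+2e^{1-t+\min(\lambda,\beta)}\le8e^{1-t}.$$

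If the process never stops, then after $k_1$ no record equals $\mathbf0$, and $\theta_{i^*}$ stays negative. At each of the first $k_1=O(n)$ updates, the free tail is entirely correct with probability $2^{-M}$, and has all its states positive with probability at most $2^{-M}$. Every play of $\mathbf0$ causes an update. We conclude that
$$\mathbb P(\min(\tau_1,\tau_2)<\infty)\le\ell^{-1}+2^{-\ell}+O(\ell e^{-t})+o(1),$$
where the implied constant is absolute. Let $n\to\infty$, then $t\to\infty$, and then $\ell\to\infty$. ∎

### C. THE BEST LEARNING RATE

**Corollary 1:** Let $t^*(n)$ be the least $t$ for which some $\beta>0$ gives $\mathbb P(\max(\tau_1,\tau_2)\le t)\ge1/2$ in every game of $\mathcal D_n$. Then
$$t^*(n)=\exp\big(\Theta(n/(\ln n)^{2/3})\big).$$

*Proof:* For the upper bound, apply Theorem 1 with $\beta=\beta_c/2$. If $\beta\le(2\ln n)/n$, Theorem 2 with $x=2\ln n$ gives the lower bound. Every larger $\beta$ exceeds $\frac43\beta_c$, so Theorem 3 applies. ∎

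## VI. CONCLUSION

On two-action games with distinct deterministic rewards and strictly dominant actions, the local guarantee for CMARL-CD extends to global convergence with high probability when $2\delta/T$ is below $(\log_2n)/n$ by a constant factor. It does not extend above that threshold. Two explicit games show that every constant learning rate either misses the optimum or needs $\exp(\Omega(n/(\ln n)^{2/3}))$ plays. This order of the exponent is attained. A polynomial guarantee therefore requires a change to the algorithm. Clipped coordination degrees, varying learning rates and upper bounds for more than two actions are not treated here.
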